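# Sharp Conditions for Termination of Approximate Policy Iteration with a Policy-Independent Approximation Mapping

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider approximate policy iteration for discounted finite-state problems, with policies evaluated through the equation $J=MT_\mu J$ and $M$ independent of the policy. Bertsekas proved termination when $M$ is monotone and the evaluation iterations converge. We extend his theorem to nonmonotone mappings, and prove converses for guarantees that cover all problems on a given state space. For every $M$ that commutes with the addition of constants, we find the critical discount factor: below it every improvement rule terminates, and above it some improvement rule cycles. For matrices with unit row sums it equals $1/(1-\sum_j\min_i M_{ij})$. We also optimize it over all such mappings onto a subspace that contains the constants and is reproduced exactly. For the usual greedy rule we prove two converses. First, a closed architecture that is invariant under adding constants admits an $M$ that reproduces it and avoids oscillation at all discount factors if and only if any two of its elements have a least upper bound in it. Second, we list all Euclidean projections with fixed positive weights that avoid oscillation at all discount factors.**

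## I. Introduction

This paper is concerned with the boundary between termination and oscillation in approximate policy iteration. We consider a Markovian decision problem (MDP) with $n$ states and discount factor $\alpha\in(0,1)$. A policy $\mu$ has cost vector $g_\mu$, transition matrix $P_\mu$, and Bellman mapping $T_\mu J=g_\mu+\alpha P_\mu J$. It is evaluated by solving

$$J=MT_\mu J, \tag{1}$$

where $M$ is a fixed mapping into an approximation architecture $S\subset\Re^n$. Aggregation has this form, and so does the projected equation of TD(0) with fixed weights.

The resulting policies may oscillate [BeT96], [YoS20]. Bertsekas ([Ber10], Prop. 1) showed that the greedy method terminates if:

(a) $M$ is monotone.

(b) Eq. (1) has a unique solution for every policy.

(c) The iterates of $MT_\mu$ converge to that solution.

This covers the averagers of Gordon [Gor95], and monotonicity remains the condition given in the surveys [Ber11], [Ber18]. Other convergence results alter the algorithm, by smoothing the improvement step [PeP02] or by replacing Eq. (1) with a constrained optimization [ETB26]. There are also conditions for solvability of projected equations and for convergence of TD, Q-learning, and value iteration [HYM19], [LiL25]. Convergent evaluation does not by itself prevent policy oscillation (see Example 1). To our knowledge, no converse of Bertsekas' theorem has been published.

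We weaken the monotonicity condition, and then determine how much of it is needed for a guarantee that holds for all MDPs on the given states.

1. It is enough that $M$ be monotone after a shift along the constant vectors (Prop. 1). This contains the theorem of [Ber10].
2. If arbitrary improving changes of policy are allowed, this yields exact thresholds. They apply to all mappings that commute with constants, linear or not, and to all matrices with row sums below $1/\alpha$ (Props. 2 and 3).
3. For greedy improvement and $\alpha$ near 1, nonmonotone mappings do not enlarge the class of usable architectures. This holds for closed architectures that are invariant under adding constants and are reproduced exactly by $M$ (Prop. 4). For subspaces containing the constants, we also compute the best attainable threshold (Prop. 5).
4. For greedy improvement, we classify the projections that avoid oscillation at all $\alpha$, among the weighted Euclidean projections and the linear projections that preserve constants (Prop. 6). Some of them are not monotone.

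We do not treat the threshold values themselves, or weights that depend on the policy. At a fixed $\alpha$, our necessary and sufficient conditions for the greedy rule alone need not coincide.

Section II gives definitions, and Section III constructs oscillations. Sections IV–VI contain the results above.

## II. Approximate Policy Iteration

The states are $1,\ldots,n$, with $n\ge2$. We write $e$ for the vector of ones, $e_j$ for the $j$th coordinate vector, $1_A$ for the indicator of a set $A$, and $\max x$ for the largest component of $x$. Vector inequalities, including strict ones, hold in every component, and a prime denotes transposition. We say that $M$ *commutes with constants* if $M(x+ce)=Mx+ce$ for all $x$ and all scalars $c$.

A *model* is a choice of finite control sets, transition probabilities, and costs on these states. We denote its number of state-control pairs by $N$, and write $TJ=\min_\mu T_\mu J$. The substitutions $x=T_\mu J$ and $J=Mx$ put the solutions of Eq. (1) in one-to-one correspondence with those of

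$$x=g_\mu+\alpha P_\mu Mx. \tag{2}$$

Let $J$ solve Eq. (1). A policy $\bar\mu$ is an *improvement* of $\mu$ if $T_{\bar\mu}J\le T_\mu J$ and $T_{\bar\mu}J\ne T_\mu J$. It is *greedy* if $T_{\bar\mu}J=TJ$. The method moves to an improvement as long as there is one, and so stops when $T_\mu J=TJ$. The method of [Ber10] always takes a greedy improvement.

We use three terms, each for a given $\alpha$.

- $M$ is *safe* if, in every model, Eq. (1) has a unique solution for each policy and every sequence of improvements is finite.
- $M$ *cycles* if some model has a periodic sequence of policies and corresponding solutions of Eq. (1), with each policy an improvement of its predecessor.
- $M$ *oscillates* if it has such a cycle in which each policy is also the unique greedy policy for the preceding solution.

Thus oscillation rules out a guarantee for the greedy method, however ties are broken.

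A *fit* for $S$ is any mapping $M:\Re^n\to S$ with $Mf=f$ for all $f\in S$. It need not be linear or continuous.

When $S$ is the range of a matrix $\Phi$ with linearly independent columns and rows $\phi(i)'$, its *feature polytope* is

$$F=\operatorname{conv}\{\phi(1),\ldots,\phi(n)\}.$$

We identify vectors in $S$ with linear functions on $F$, and vectors in $S+\Re e$ with affine functions on $F$.

## III. The Mechanism of Policy Oscillations

A *strict cycle* of length $L\ge 2$ is a sequence $x^0,x^1,\ldots,x^L=x^0$ with

$$\max(x^k-x^{k-1})<\alpha\max(Mx^k-Mx^{k-1}),\qquad k=1,\ldots,L. \tag{3}$$

This condition involves only $M$ and $\alpha$. The next lemma builds a model from it. Its main point is that for $L=3$ the model can be arranged so that the greedy rule is forced to cycle.

**Lemma 1.** *If $M$ has a strict cycle, then it cycles. If it has a strict cycle of length at most 3, then it oscillates in a model with at most three controls per state.*

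*Proof:* Let $J^k=Mx^k$ and $m_k=\alpha\max(J^k-J^{k-1})$, with indices modulo $L$. At each state $i$, give control $k$ a transition distribution $p^k$, which may depend on $i$, and the cost $x^k(i)-\alpha(p^k)'J^k$. Let $\mu^k$ use control $k$ everywhere. Then $x^k$ solves Eq. (2) for $\mu^k$.

If $p^k$ is concentrated at a state that maximizes $J^k-J^{k-1}$, then

$$T_{\mu^k}J^{k-1}=x^k-m_ke<x^{k-1}=T_{\mu^{k-1}}J^{k-1}.$$

This proves the first assertion. It also proves the second for $L=2$, since there are then only two controls.

Let $L=3$. Summing Eq. (3) shows that $m=m_0+m_1+m_2>0$. For a distribution $p$, define

$$b_k(p)=\frac{m_k-\alpha p'(J^k-J^{k-1})}{m},\qquad k=0,1,2.$$

The points $b(p)$ form a convex polygon $K$ in the triangle $\Delta=\{y\ge0\mid y_0+y_1+y_2=1\}$. For each $k$, there is a point $a^k\in K$ with $a^k_k=0$.

Suppose first that $K$ is a segment. Each coordinate vanishes at an endpoint, so two coordinates, say $k$ and $k+1$, vanish at the same endpoint. Then

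$$\max(x^{k+1}-x^{k-1})<m_k+m_{k+1}\le\alpha\max(J^{k+1}-J^{k-1}).$$

Hence $x^{k-1},x^{k+1}$ form a strict cycle of length 2, and we are done.

Now let $K$ be two-dimensional. Fix a state $i$ and put

$$y_k=\frac{m_k-x^k(i)+x^{k-1}(i)}{m}.$$

By Eq. (3), $y$ is in the relative interior of $\Delta$. Write $b^k=b(p^k)$. At $J^{k-1}$, the Q-factors of controls $k$, $k-1$, and $k+1$ equal $x^k(i)-m_k$ plus, respectively,

$$m\,b^k_k,\qquad m\,y_k,\qquad m\,(1-y_{k+1}-b^{k+1}_{k+2}).$$

It is therefore enough to find $b^0,b^1,b^2\in K$ such that

$$b^k_k<y_k,\qquad b^k_k+y_{k+1}+b^{k+1}_{k+2}<1,\qquad k=0,1,2. \tag{4}$$

For the vertex $y=(0,1,0)$, the weak form of (4) is satisfied by $b^0=a^0$ and $b^1=b^2=a^2$. The first three inequalities are immediate, and the three sums are $1$, $a^2_1+a^2_0=1$, and $a^0_1\le1$. The other vertices follow by rotating indices. The inequalities are jointly linear in $(y,b^0,b^1,b^2)$, so their weak form is solvable for every $y\in\Delta$.

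Take $\bar y$ in the relative interior of $K$. For $y=\bar y$, the strict form is satisfied by $b^k=\bar y+\epsilon(e_{k-1}-e_k)$ with small $\epsilon>0$. Every relative interior point of $\Delta$ is a convex combination of $\bar y$, with positive weight, and a point of $\Delta$. The same combination of the corresponding solutions satisfies (4). We do this separately at each state. $\square$

For the linear mappings treated in Sections IV and VI, these examples do not depend on a singular evaluation equation. The polynomial $\det(I-\alpha PM)$ is not identically zero on stochastic matrices: take $P=ee_1'$ if $\alpha Me<e$, and $P=I$ if $M^2=M$. A small generic perturbation of the $p^k$, with costs defined as above, then makes every policy's evaluation unique and preserves all the strict inequalities.

**Lemma 2.** *Let $x^0,\ldots,x^L=x^0$ satisfy*

$$\sum_{k=1}^L\max(x^k-x^{k-1})<\alpha\sum_{k=1}^L\max(Mx^k-Mx^{k-1}).$$

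*Suppose that $M(x^k+ce)=Mx^k+ce$ for all $c$ and $k=1,\ldots,L-1$. Then $M$ has a strict cycle of length $L$.*

*Proof:* Add $c_ke$ to $x^k$, with $c_0=c_L=0$. The slack in the $k$th inequality (3) changes by $-(1-\alpha)(c_k-c_{k-1})$. We can therefore make every slack equal to their average, which is positive. $\square$

**Lemma 3.** *Let $M$ be a fit for a set $S$ with $S+\Re e=S$. Suppose that $f\le x\le\bar f$, where $f,\bar f\in S$, and that*

$$\alpha\big[\max(f-Mx)+\max(Mx-\bar f)\big]>(1-\alpha)\max(\bar f-f). \tag{5}$$

*Then $M$ has a strict cycle of length 3, and hence oscillates.*

*Proof:* Apply Lemma 2 to the sequence $x,f,\bar f,x$, using $\max(f-x)\le0$ and $\max(x-\bar f)\le0$. $\square$

*Example 1:* Let $S$ be spanned by $e$, two features $f_1,f_2$ with values in $[0,1]$, and any number of other features. Suppose that four states agree in the other features and realize the four values $(f_1,f_2)\in\{0,1\}^2$. Then *every fit oscillates at every $\alpha>2/3$.*

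To see this, let $x$ be the componentwise maximum of $0$ and $f_1+f_2-e$. On the four states, it equals the minimum of $f_1$ and $f_2$. The mixed difference $x_{11}-x_{10}-x_{01}+x_{00}$ is 1, while that of $Mx$ is 0. Hence two of the four values of $x-Mx$ differ by at least $1/2$. For some $f\in\{0,f_1+f_2-e\}$ and $\bar f\in\{f_1,f_2\}$, the bracket in Eq. (5) is thus at least $1/2$, while $\max(\bar f-f)\le1$.

With just these four states and uniform least squares, any two rows of $M$ are at $\ell_1$ distance 2. So $M$ is nonexpansive in the span seminorm and commutes with constants, and conditions (b) and (c) hold in every model. The oscillation occurs even though every evaluation iteration converges.

## IV. Sharp Conditions for Policy Convergence

Adding a constant to a cost vector does not change the comparison of controls. We use this to relax monotonicity. For $\gamma\in[0,1)$, let

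$$\tau(\gamma)=1+\left\lfloor\frac1{1-\gamma}\log\frac1{1-\gamma}\right\rfloor .$$

**Proposition 1.** *Suppose that there are a scalar function $t$ and a monotone mapping $W$ such that $x\mapsto z=x-t(x)e$ is a bijection of $\Re^n$, and*

$$\alpha Mx=Wz+t(x)e. \tag{6}$$

*Let $H_\mu z=g_\mu+P_\mu Wz$.*

*(i) If, in a given model, each $H_\mu$ has a unique fixed point to which all its iterates converge, then evaluations are unique and every sequence of improvements is finite.*

*(ii) If $W$ is a sup-norm contraction of modulus $\gamma$, then $M$ is safe, and the greedy method stops after at most $N\tau(\gamma)$ improvements.*

The theorem of [Ber10] follows from part (i) with $t=0$ and $W=\alpha M$. Part (ii) uses the action elimination argument developed for exact policy iteration in [Ye11], [HMZ13], [Sch16].

*Proof:* By Eq. (6), $T_\mu Mx=H_\mu z+t(x)e$ for every $\mu$. Thus Eq. (2) is equivalent to $z=H_\mu z$. Denote its solution by $z_\mu$. If $\bar\mu$ improves $\mu$, monotonicity gives

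$$z_{\bar\mu}=\lim_{l\to\infty}H_{\bar\mu}^lz_\mu\le H_{\bar\mu}z_\mu\le z_\mu,\qquad H_{\bar\mu}z_\mu\ne z_\mu.$$

No policy can recur, which proves (i).

In (ii), every $H_\mu$ is a contraction, so $M$ is safe by (i). Let $z^*$ be the fixed point of $H=\min_\mu H_\mu$, and let $\delta_\mu=\max(H_\mu z^*-z^*)$. Since $z^*\le H_\mu z^*\le z_\mu$, we have

$$\delta_\mu\le\|z_\mu-z^*\|_\infty\le\frac{\delta_\mu}{1-\gamma}.$$

For greedy steps, $z^*\le z_{\mu^{k+1}}\le Hz_{\mu^k}$. Consequently $\delta_{\mu^{k+l}}\le\gamma^l\delta_{\mu^k}/(1-\gamma)$.

If $\delta_{\mu^k}=0$, the method stops. Otherwise $\delta_{\mu^{k+l}}<\delta_{\mu^k}$ for all $l\ge\tau(\gamma)$, so a state-control pair that attains $\delta_{\mu^k}$ is never used from then on. A new pair is eliminated every $\tau(\gamma)$ steps. $\square$

We next identify when such a shift exists. Let $\beta(M)$ be the least $b\ge0$ such that

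$$\sum_{k=1}^L\max(Mx^k-Mx^{k-1})\le b\sum_{k=1}^L\max(x^k-x^{k-1}) \tag{7}$$

for all finite sequences with $x^L=x^0$. Set $\beta(M)=\infty$ if there is no such $b$.

**Proposition 2.** *Let $M$ commute with constants.*

*(i) If $\alpha\beta(M)<1$, then $M$ is safe, and Prop. 1(ii) applies with $\gamma=\alpha\beta(M)$.*

*(ii) If $\alpha\beta(M)>1$, then $M$ cycles.*

*(iii) $M$ is safe at every $\alpha$ if and only if $Mx=Vx+h(x)e$, where $h$ is scalar and $V$ is monotone and commutes with constants.*

*(iv) If $M$ is linear, then $\beta(M)=1-\sum_j\min_iM_{ij}$.*

*Proof:* We use Rockafellar's construction of a potential from cyclic inequalities [Roc66]. Suppose that Eq. (7) holds for a finite $b$. Put

$$a(x,y)=\max(My-Mx)-b\max(y-x),$$

and let $h(y)$ be the supremum of $\sum_ka(x^{k-1},x^k)$ over finite sequences from $0$ to $y$. By Eq. (7), $h(y)\le-a(y,0)<\infty$. Also $h(y)\ge h(x)+a(x,y)$. Therefore $Vx=Mx-h(x)e$ satisfies

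$$\max(Vy-Vx)\le b\max(y-x)\qquad\text{for all }x,y. \tag{8}$$

It follows that $V$ is monotone, is $b$-Lipschitz in the sup norm, and satisfies $V(x+ce)=Vx+bce$. In turn, $h(x+ce)=h(x)+(1-b)c$.

For (i), take $b=\beta(M)$, $\gamma=\alpha b$, $W=\alpha V$, and $t=\alpha h/(1-\gamma)$. Then

$$W\big(x-t(x)e\big)+t(x)e=\alpha Vx+(1-\gamma)t(x)e=\alpha Mx.$$

Replacing $x$ by $x+ce$ changes $x-t(x)e$ by $\frac{1-\alpha}{1-\gamma}ce$. The change of variables is thus bijective on each line parallel to $e$, and Prop. 1 applies.

For (ii), Eq. (7) fails with $b=1/\alpha$, so Lemmas 2 and 1 apply.

By (i) and (ii), safety at every $\alpha$ is equivalent to $\beta(M)\le1$. In that case the construction with $b=1$ gives the decomposition in (iii). Conversely, a $V$ as in (iii) satisfies Eq. (8) with $b=1$, and the terms involving $h$ cancel in Eq. (7).

For (iv), let $c_j=\min_iM_{ij}$. The matrix $M-ec'$ is nonnegative with row sums $1-c'e$, so Eq. (7) holds with $b=1-c'e$. The increments $-e_1,\ldots,-e_n,e$ show that no smaller $b$ works. $\square$

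For matrices we can drop the assumption $Me=e$. Let $\theta=e-\alpha Me$, and assume $\theta>0$. This is necessary if evaluations are to be unique at all discount factors up to $\alpha$, as one sees from policies that send all states to a single state. For a nonempty set $A$ of states, define

$$\kappa_A=1+\sum_{j=1}^n\min_{i\in A}\frac{\alpha M_{ij}}{\theta_i},\qquad \kappa=\kappa_{\{1,\ldots,n\}}.$$

**Proposition 3.** *Let $M$ be linear, with $\theta>0$.*

*(i) If $\kappa>0$, then $M$ is safe, and Prop. 1(ii) applies with $\gamma=1-\kappa\min_i\theta_i$.*

*(ii) If $\kappa_A<0$, then $M$ has a strict cycle of length $|A|$. In particular, $M$ cycles if $\kappa<0$, and oscillates if $\kappa_A<0$ for some $A$ with $|A|\le3$.*

*Proof:* For (i), let $c_j=\min_i\alpha M_{ij}/\theta_i$, $W=\alpha M-\theta c'$, and $t(x)=c'x/\kappa$. Then $W\ge0$ and $We=e-\kappa\theta$. This gives both Eq. (6) and the stated modulus. The change of variables $I-ec'/\kappa$ has determinant $1/\kappa$.

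For (ii), note that $|A|\ge2$, since $\kappa_{\{i\}}=1/\theta_i>0$. Now let $c_j=\min_{i\in A}\alpha M_{ij}/\theta_i$. Partition the states into possibly empty sets $I_i$, $i\in A$, so that row $i$ attains this minimum for each $j\in I_i$. Put

$$t_i=\frac{\kappa_A}{|A|}-\sum_{j\in I_i}c_j,\qquad v^i=t_ie-1_{I_i}.$$

The $t_i$ sum to 1, so the $v^i$ sum to 0. Moreover,

$$\alpha(Mv^i)(i)=t_i-\frac{\theta_i\kappa_A}{|A|}>t_i\ge\max v^i.$$

The $v^i$ are therefore the increments of a strict cycle. $\square$

Nonnegative matrices have $\kappa\ge1$, while only $\kappa>0$ is needed. Subtracting column minima is a classical transformation of exact MDPs [Por75]. The change of variables in part (i) is also related to the equivalence between MDPs and complementarity problems with hidden K-matrices [Mor12], [Kla14]. Part (ii) shows that, apart from the case $\kappa=0$, no other argument could establish safety for more of these matrices.

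## V. Architectures that Admit Policy Convergence

The conclusions of [Ber10] point out that aggregation restricts the choice of basis functions. We now ask whether a different fit can remove the restriction. The first result allows nonlinear architectures and concerns the greedy rule.

Say that $S$ has the *join property* if any two of its elements have a least upper bound in $S$, in the componentwise order. This bound need not be their componentwise maximum.

**Proposition 4.** *Let $S\subset\Re^n$ be nonempty and closed, with $S+\Re e=S$.*

*(i) If $S$ has the join property, it has a monotone fit that is safe at every $\alpha$.*

*(ii) Otherwise there is an $\alpha_0<1$, depending only on $S$, such that at every $\alpha>\alpha_0$, every fit has a strict cycle of length 3 and oscillates.*

*Proof:* For (i), the set $\{f\in S\mid f\le x\}$ is nonempty and bounded above in $S$. The least upper bounds of its finite subsets form an upward directed set that is bounded above. Their componentwise supremum belongs to $S$, since $S$ is closed, and is the least upper bound of the original set. Call it $Mx$. This defines a monotone fit that commutes with constants, so Prop. 2(iii) applies.

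For (ii), let $f^1,f^2\in S$ have no least upper bound in $S$, and let $x$ be their componentwise maximum. As $\bar f$ ranges over their upper bounds in $S$, the compact sets $\{y\in S\mid x\le y\le\bar f\}$ have empty intersection. Finitely many upper bounds $\bar f^1,\ldots,\bar f^r$ already give an empty intersection. Let $w$ be their componentwise minimum, and define

$$\delta(y)=\max(x-y)+\max(y-w).$$

This function is positive on $S$: if $\delta(y)\le0$, then $y+\max(x-y)e$ would lie between $x$ and $w$. It is also continuous, invariant under adding constants, and coercive on $\{y\mid y(1)=0\}$. Hence $\delta\ge\delta_0$ on $S$ for some $\delta_0>0$.

Let $C=\max_{k,l}\max(\bar f^l-f^k)$. For any fit $M$, some pair $f^k,\bar f^l$ makes the bracket in Eq. (5) equal to $\delta(Mx)\ge\delta_0$. Lemma 3 applies whenever $\alpha>C/(C+\delta_0)$. $\square$

For a subspace containing $e$, the join property holds exactly when $F$ is a simplex. This is a classical consequence of Yudin's theorem: a finite-dimensional space ordered by a closed, pointed, generating cone is a lattice if and only if the cone is generated by a basis ([AlT07]; see also [Pol99]). Here the dual of that cone is the cone over $F$.

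For any subspace containing $e$, we can also determine how large a discount factor can be accommodated. Let $d\ge1$ be the dimension of $F$, regard $F$ as a subset of $\Re^d$, and define

$$\beta_S=\max\{-\operatorname{tr}B\mid BF+b\subset F,\ \ B\in\Re^{d\times d},\ b\in\Re^d\}. \tag{9}$$

This is a linear program.

**Proposition 5.** *Let $S$ be a subspace of dimension $d+1\ge2$ that contains $e$. The minimum of $\beta(M)$ over all fits that commute with constants is $\beta_S$, and a linear fit attains it. That fit is safe at every $\alpha<1/\beta_S$, while every fit that commutes with constants cycles at every $\alpha>1/\beta_S$. Moreover $1\le\beta_S\le d$, and $\beta_S=d$ if $F$ is centrally symmetric.*

*Proof:* Write the elements of $S$ as $i\mapsto r_0+\phi_i'r$, with $\phi_i\in\Re^d$. The linear fits are the matrices $M_{ij}=v_j+\phi_i'z_j$ with

$$\sum_jv_j=1,\qquad\sum_jv_j\phi_j=0,\qquad\sum_jz_j=0,\qquad\sum_jz_j\phi_j'=I.$$

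These constraints are feasible, since the $\phi_j$ affinely span $\Re^d$. By Prop. 2(iv), $\beta(M)=\sum_j\max_{p\in F}(-p'z_j)$. The Lagrangian for minimizing this over the $z_j$ is

$$-\operatorname{tr}B+\sum_j\max_{p\in F}(B\phi_j+b-p)'z_j.$$

Its infimum is $-\operatorname{tr}B$ if $B\phi_j+b\in F$ for all $j$, and is $-\infty$ otherwise. By linear programming duality, the minimum over linear fits is attained and equals $\beta_S$.

For a nonlinear fit with $\beta=\beta(M)<\infty$, we use an averaging argument of the type introduced by Lindenstrauss [Lin64]. Let $V$ be as in Eq. (8), with $b=\beta$. It is Lipschitz, so its Jacobian exists almost everywhere. The Jacobian is nonnegative, has row sums $\beta$, and has range in $S$.

Extend a basis $f_0,\ldots,f_d$ of $S$ to a basis of $\Re^n$. Average the Jacobian over the box whose first $d+1$ coordinates lie in $[0,L]$ and whose remaining coordinates lie in $[0,1]$. Call the result $G_L$. Then $G_Lf_l$ is the average of $\big(V(x+Lf_l)-Vx\big)/L$ over a face of the box. The box stays within a bounded distance of $S$, on which $V$ is the identity modulo constants. Hence $G_Lf_l=f_l+O(1/L)$ modulo constants.

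Let $G$ be a limit point as $L\to\infty$. Then $f-Gf\in\Re e$ for all $f\in S$, so $G+ev'$ is a linear fit for some $v$, with $v'e=1-\beta$. Since $G\ge0$, Prop. 2(iv) gives $\beta(G+ev')\le\beta$. Thus $\beta\ge\beta_S$, and the assertions on safety and cycling follow from Prop. 2.

A fit fixes a nonconstant vector and the zero vector, so $\beta_S\ge1$. A feasible $B$ in Eq. (9) has bounded powers, so its eigenvalues have modulus at most 1 and $-\operatorname{tr}B\le d$. If $F$ is centrally symmetric, $B=-I$ is feasible. $\square$

## VI. Projected Equations

For the projections below, the gap between greedy and arbitrary improvement disappears when all discount factors are considered.

Let $\xi$ be a probability distribution with positive components, let $\langle x,y\rangle=\sum_i\xi_ix(i)y(i)$, and let $\Pi$ be the orthogonal projection onto a nonzero subspace $S$. Define

$$o=\sum_i\xi_i\phi(i)\quad\text{if }e\in S,\qquad\qquad o=0\quad\text{if }e\notin S.$$

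**Proposition 6.**

*(i) Let $M$ be linear, with $M^2=M$ and $Me=e$. If $\sum_j\min_iM_{ij}\ge0$, then $M$ is safe at every $\alpha$. Otherwise it oscillates at every $\alpha$ sufficiently close to 1.*

*(ii) If $F$ is a simplex containing $o$, and every $\phi(i)$ is a vertex of $F$ or equals $o$, then $\Pi$ is safe at every $\alpha$. Otherwise $\Pi$ oscillates at every $\alpha$ sufficiently close to 1.*

*Proof:* If a linear projection $M$ has a strict cycle $\{x^k\}$ at $\alpha$, then $\{\eta x^k+(1-\eta)Mx^k\}$ is a strict cycle at $\eta\alpha+1-\eta$, for every $\eta\in(0,1]$. By Lemma 1, it is enough to show that each stated condition implies safety, and follows from the hypothesis

$$\text{there is no strict cycle of length at most 3 at any }\alpha<1. \tag{10}$$

For a vertex $p$ of $F$, let $A_p=\{i\mid\phi(i)=p\}$, and let $\pi_p$ be $\xi$ conditioned on $A_p$. When $F$ is a simplex, let $\psi_p$ be its barycentric coordinate functions.

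*Part (i).* Sufficiency follows from Prop. 2. Assume (10), and let $S$ be the range of $M$. By Prop. 4, $F$ is a simplex. If it is a point, all rows of $M$ agree and the condition holds, so suppose that it is not.

Let $c_j=\min_iM_{ij}$ and $y^j=Me_j-c_je\in S$. Whenever $\psi_p(j)>0$, we have $0\le e_j\le\psi_p/\psi_p(j)$. Lemma 3 with $\alpha\uparrow1$ then gives

$$0\le y^j\le\psi_p/\psi_p(j). \tag{11}$$

If $\phi(j)$ is not a vertex, this holds for two different $p$. Then $y^j$ vanishes at every vertex, so $y^j=0$. If $j\in A_p$, it gives $y^j=D_j\psi_p$ for a scalar $D_j\ge0$.

Since $M\psi_p=\psi_p$ and $\psi_p$ is nonconstant, we obtain $\sum_{j\in A_p}D_j=1$. Hence $\sum_jy^j=e=Me$, and $\sum_jc_j=0$.

*Part (ii), sufficiency.* The matrix $R=\sum_p\psi_p\pi_p'$ is stochastic. For every $x$, the vector $x-Rx$ has mean zero on each $A_p$. All remaining states have feature vector $o$. So $x-Rx$ is orthogonal to every $f\in S$ that vanishes at $o$.

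If $e\in S$, these are the $f\in S$ of mean zero. Then $\Pi(x-Rx)=\Pi x-Rx$ is constant, and Prop. 2(iii) applies.

If $e\notin S$, these are all $f\in S$, so $\Pi=\Pi R$. The value at $0$ of the affine function $Rx$ is $\nu'x$, where $\nu=\sum_p\psi_p(0)\pi_p$ is a probability vector. Since $Rx-(\nu'x)e\in S$, we get

$$\Pi=R-\rho\nu',\qquad\rho=e-\Pi e.$$

We claim that $\rho\ge0$. On the set $O$ of states whose feature vector is not a vertex, $\rho=1$. Also, $\rho$ is orthogonal to $\psi_p-\psi_p(0)e\in S$, and $\langle\rho,e\rangle=\langle\rho,\rho\rangle$. Writing $\rho_p$ for the value of $\rho$ on $A_p$, we obtain

$$\xi(A_p)\rho_p=\psi_p(0)\big(\langle\rho,\rho\rangle-\xi(O)\big)\ge0.$$

This proves the claim. Now $\theta=(1-\alpha)e+\alpha\rho>0$ and $\kappa\ge1-\max_i\alpha\rho_i/\theta_i>0$, so Prop. 3 applies.

*Part (ii), necessity when $e\in S$.* Assume (10). By the proof of part (i), $F$ is a simplex, and $\Pi e_j$ is constant whenever $\phi(j)$ is not a vertex. For such $j$ and any $f\in S$ of mean zero, $\xi_jf(j)=\langle\Pi e_j,f\rangle=0$. Hence $\phi(j)=o$.

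*Part (ii), necessity when $e\notin S$.* Assume (10). No $x$ can satisfy both

$$\max x<\max\Pi x\qquad\text{and}\qquad\min x>\min\Pi x, \tag{12}$$

for then $0,x$ would be a strict cycle at $\alpha$ near 1.

The vector $\rho=e-\Pi e$ has a positive component, because $\langle\rho,e\rangle=\langle\rho,\rho\rangle>0$. Taking $x=e$ in (12) therefore shows that $\rho\ge0$. Since $\sum_i\xi_i\rho(i)\phi(i)=0$, it follows that $0\in F$.

Call two vertices $p,q$ *opposite* if some $f\in S$ attains its maximum over $F$ only at $p$, and its minimum only at $q$. For such a pair, no $w\perp S$ is negative on $A_p$ and positive on $A_q$, since $f+\epsilon w$ would satisfy (12). By Gordan's theorem of the alternative, $S$ contains a nonzero vector that is nonnegative on $A_p$, nonpositive on $A_q$, and zero elsewhere. Elements of $S$ are constant on each of these sets and are orthogonal to $\rho$. So there are $a,b\ge0$, not both zero, with

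$$a1_{A_p}-b1_{A_q}\in S,\qquad a\,\xi(A_p)\rho_p=b\,\xi(A_q)\rho_q. \tag{13}$$

*Case 1: some opposite pair has $\rho_p,\rho_q>0$.* By Eq. (13) and the self-adjointness of $\Pi$, the vector $\pi_p/\rho_p-\pi_q/\rho_q$ is fixed by $\Pi'$. We may thus define

$$\nu=\frac{\pi_p-\Pi'\pi_p}{\rho_p}=\frac{\pi_q-\Pi'\pi_q}{\rho_q}.$$

Then $\nu'e=1$, and $\nu'f=0$ for $f\in S$. The rows of $\Pi$ indexed by $A_p$ equal $(\pi_p-\rho_p\nu)'$, and similarly for $q$.

Let $A$ consist of a state in $A_p$, a state in $A_q$, and an arbitrary state $k$. By Prop. 3(ii), $\kappa_A\ge0$ at every $\alpha$. Since $\pi_p$ and $\pi_q$ have disjoint supports, letting $\alpha\uparrow1$ gives

$$1+\sum_j\min\{-\nu_j,\ell_j\}\ge0,\qquad \ell_j=\lim_{\alpha\uparrow1}\frac{\alpha\Pi_{kj}}{1-\alpha+\alpha\rho(k)}\in[-\infty,\infty].$$

Because $\nu'e=1$, this forces $\ell_j\ge-\nu_j$ for all $j$. Hence $\Pi_{kj}+\rho(k)\nu_j\ge0$, whether $\rho(k)$ is positive or zero.

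Thus $\hat R=\Pi+\rho\nu'$ is a monotone linear fit for $S+\Re e$. By Props. 2 and 4, $F$ is a simplex. If $\phi(j)$ is not a vertex, monotonicity shows that $\hat Re_j$ satisfies the bounds (11) for two vertices, so $\hat Re_j=0$. Then $\Pi e_j=-\nu_j\rho$ lies in both $S$ and $S^\perp$. It follows that $\Pi e_j=0$, and so $\phi(j)=0$.

*Case 2: there is no such pair.* Let $F_0$ be the possibly empty proper face of $F$ on which $\rho$ vanishes. Let $p$ be a vertex of $F_0$. Add to $\Pi e=e-\rho$ a small generic linear function that is maximized over $F$ only at $p$. This shows that $p$ is opposite to a vertex $q\notin F_0$. Eq. (13) then gives $b=0$, so $1_{A_p}\in S$.

Suppose that a nonzero $f\in S$ is orthogonal to all these indicators. It vanishes on $F_0$, and since $\langle f,\rho\rangle=0$, it takes both signs. A small generic perturbation of $f$ then produces an opposite pair outside $F_0$, which is a contradiction.

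Hence $S$ is spanned by indicators of disjoint sets. These sets do not cover the states, because $e\notin S$. In this basis the feature vectors are $0$ and the coordinate vectors, which are the vertices of a simplex. $\square$

*Example 2:* Least squares fitting of a line to three equally spaced, equally weighted points gives

$$\Pi=\frac16\begin{pmatrix}5&2&-1\\2&2&2\\-1&2&5\end{pmatrix}.$$

This matrix is not monotone and has sup norm $4/3$. Its column minima sum to zero, so it is safe at every $\alpha$. If the two outer weights are made unequal, however slightly, the middle feature vector is no longer $o$. The greedy method then oscillates in some model at every $\alpha$ near 1.

As another example, let $S=\{x\mid h'x=0\}$ with $h>0$. The feature vectors are the vertices of a simplex with $0$ in its interior, so $\Pi$ is safe at every $\alpha$ for all positive weights. Yet $S$ has no monotone linear fit, since it contains no nonzero nonnegative vector.

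## VII. Conclusions

For policy-independent mappings that commute with constants, monotonicity up to a scalar shift is necessary and sufficient for termination in all models, at all discount factors, and under all improvement rules. When it fails, $1/\beta(M)$ is the critical discount factor.

For the greedy rule, cycles of length at most three already give matching converses for the architectures and projections considered here, when the guarantee must cover all discount factors. In particular, the restriction that monotone methods place on an architecture with a free constant term cannot be removed by using another fit in Eq. (1). The exact greedy threshold for a general $M$, and the case of policy-dependent weights, are not settled here.
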